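\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\dN}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\diag}{\text{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\tv}{\text{TV}}
\newcommand{\errgen}{\text{err}_{gen}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of Stability-based Generalization Bounds\\ for Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational inference (VI) is often trained with stochastic gradient descent. Wei and Khardon bounded the resulting generalization error by a weighted sum of gradient differences along the training run. Their proof compares posteriors through total variation, KL divergence and Wasserstein distance, and then solves a recursion for the parameters. This paper gives a shorter proof that needs no distance between distributions and no recursion. The loss averaged over a Gaussian posterior is Lipschitz in the variational parameters, even when the loss itself is only bounded. The effect of one example on these parameters is a telescoping sum whose terms match those of the bound. The argument recovers the original bounds with their constants. For bounded losses it also removes a square-root term, improving the explicit dependence on the sample size from $1/\sqrt n$ to $1/n$.
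\end{abstract}

\section{Introduction}
Variational inference (VI) replaces an intractable posterior by the best member of a parametric family \citep{Jordan99}. For neural networks this family is commonly Gaussian with diagonal covariance, and its parameters are fitted by stochastic gradient descent (SGD). It is natural to ask whether the stability of SGD, that is, its insensitivity to any single training example, guarantees that the fitted posterior generalizes.

\citet{WK} answered this question positively. Their theorem (Theorem~9 there) bounds the expected change in the variational parameters when one example is replaced. Five lemmas convert this into generalization bounds, along one route for bounded losses and another for Lipschitz losses. The first route uses convexity of total variation, Pinsker's inequality and estimates of a Gaussian KL divergence. The second uses Kantorovich duality and the Wasserstein distance between Gaussians.

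This paper simplifies both the theorem and its conversion. For the theorem, we consider runs that switch from one dataset to the other after step $t$. Consecutive runs differ in a single update, and adding up their differences gives the bound. For the conversion, we regard VI as an ordinary learning algorithm whose output is a parameter vector and whose loss is the Gibbs loss, the loss averaged over the posterior. A second-moment calculation shows that this loss is Lipschitz.

In summary, we give a self-contained proof of the bounds of \citet{WK} from two identities, the triangle inequality and the Cauchy--Schwarz inequality. The proof yields a better rate for bounded losses, and it makes explicit a condition on mini-batches that the original argument uses tacitly.

\section{Related Work}
Finite-sample guarantees for VI have mostly come from PAC-Bayes analysis \citep[e.g.,][]{Alquier16}. Stability \citep{BE02} offers an alternative that takes the optimizer into account. \citet{HRS16} analyzed SGD by a recursion with two cases, according to whether the replaced example is sampled, and \citet{ZLZ18} developed a data-dependent version. \citet{WK} combined that recursion with the Bayes stability framework of \citet{Li20} and \citet{Banerjee22}. Theirs is the closest work, and the only earlier proof of these bounds that we know.

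A second line of work studies the effect of Gaussian randomization. \citet{Rivasplata18} obtained PAC-Bayes bounds by adding noise of fixed variance to the output of a stable algorithm. That Gaussian smoothing makes a bounded function Lipschitz in the mean is familiar from randomized smoothing \citep{Salman19}, and \citet{Domke20} used reparameterization to transfer smoothness from a model to its variational parameters. The total variation distance between Gaussians is known up to constants \citep{DMR18,AAL23}. We need only an easy upper estimate, which we prove by the Fisher information calculation behind the Cram\'er--Rao inequality.

Finally, our telescoping sum is the hybrid argument, known in numerical analysis as Lady Windermere's fan \citep{HNW93}. Contraction theory gives a related view of how training propagates a change in the data \citep{KWS22,YC25}. Thus the individual tools are classical. Our contribution is to show that they suffice, and that they give a stronger result than the longer route.

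\section{Preliminaries}
Let $\loss(w,z)$ be the loss of a model $w\in\mathbb{R}^d$ on an example $z$, and let $Q_\theta$ be a distribution over $w$ with parameter $\theta$. The \emph{Gibbs loss} is
\[
\ell(\theta,z)=\E_{w\sim Q_\theta}[\loss(w,z)].
\]
Training uses a per-example objective $F(\theta,z)$, which need not be related to $\loss$. For VI with prior $P$ it is $\E_{w\sim Q_\theta}[-\log p(z\mid w)]+\frac1n\text{KL}(Q_\theta,P)$, but its form plays no role below.

On a dataset $S=(z_1,\dots,z_n)$, SGD with fixed learning rates $\alpha_t\ge0$ computes $\theta_t=G_t(\theta_{t-1})$ for $t=1,\dots,T$, where
\begin{align}
\label{eq:sgd}
G_t(\theta)=\theta-\alpha_t\sum_{j=1}^n p_{t,j}\,\nabla F(\theta,z_j,\xi_{t,j})
\end{align}
maps the parameter space to itself. Here $p_{t,j}$ is the fraction of batch $t$ occupied by index $j$, so it is $1/b$ or $0$ for a batch of $b$ distinct indices. The variable $\xi_{t,j}$ is any other noise in the gradient estimate, and may be shared across $j$. We write $\epsilon$ for the collection of $\theta_0$ and all $p_t$ and $\xi_t$. It is independent of the data. For $S\sim\D^n$ the generalization error is
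\begin{align}
\label{eq:gen}
\errgen=\E\big[\ell(\theta_T,z')\big]-\frac1n\sum_{j=1}^n\E\big[\ell(\theta_T,z_j)\big],
\end{align}
where $z'\sim\D$ is a fresh example and the expectations are assumed finite.

\section{Generalization Bounds through the Gibbs Loss}
Let $\bar S$ be obtained from $S$ by replacing the example $z=z_i$ with $\bar z$. The position $i$ may be fixed or random. We run SGD on both datasets with the same $\epsilon$, and write $\bar G_t$ and $\bar\theta_t$ for the updates and iterates on $\bar S$. As usual for SGD, each batch is drawn afresh.

\begin{assumption}[Fresh batches]
\label{as:fresh}
Each $p_t$ is independent of $(S,\bar S,i,\theta_0,p_{1:t-1},\xi_{1:t})$, and $\E[p_{t,j}]=1/n$ for all $j$.
\end{assumption}

\citet{WK} use this independence in the last step of their proof, where the indicator that $z$ is sampled is replaced by its probability. Appendix~\ref{app:shuffle} shows that their inequality can fail without it, and gives a version for arbitrary batch schedules.

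\subsection{Stability of the Gibbs Loss}
We start with the replace-one identity of \citet{BE02}, applied to $\ell$.

\begin{lemma}
\label{lem:swap}
Let $S\sim\D^n$, $\bar z\sim\D$, a uniform position $i$, and $\epsilon$ be independent. Then
\[
\errgen=\E\big[\ell(\bar\theta_T,z)-\ell(\theta_T,z)\big].
\]
\end{lemma}
\begin{proof}
We have $\bar S\sim\D^n$, and $z\sim\D$ is independent of $(\bar S,\epsilon)$, so $\E[\ell(\bar\theta_T,z)]$ is the first term of \eqref{eq:gen}. Averaging over $i$ shows that $\E[\ell(\theta_T,z)]$ is the second.
\end{proof}

\citet{WK} fix $i=n$ and assume that the averaged posterior does not depend on the order of the data. In that case $\E[\ell(\theta_T,z_j)]$ is the same for every $j$, so the lemma also holds with $i$ fixed.

It remains to see how fast $\ell$ can change with $\theta$.

\begin{lemma}
\label{lem:lip}
Let $Q_\theta=\dN(m,\diag(\sigma^2))$ with $\theta=(m,\sigma)$, and let $\bar\theta=(\bar m,\bar\sigma)=(m+u,\sigma+v)$.
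\begin{enumerate}
\item[(a)] If $\loss(\cdot,z)$ is $K$-Lipschitz in the Euclidean norm, then
\[
|\ell(\bar\theta,z)-\ell(\theta,z)|\le K\sqrt{\|u\|_2^2+\|v\|_2^2}.
\]
\item[(b)] If $|\loss|\le C$ and all entries of $\sigma$ and $\bar\sigma$ are at least $\sigma_0>0$, then
\[
|\ell(\bar\theta,z)-\ell(\theta,z)|\le \frac{C}{\sigma_0}\sqrt{\|u\|_2^2+2\|v\|_2^2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X\sim\dN(0,I_d)$ and $w_s=m+su+(\sigma+sv)\odot X$ for $s\in[0,1]$, where $\odot$ is the entrywise product. Then $w_0\sim Q_\theta$ and $w_1\sim Q_{\bar\theta}$.

(a) The difference is at most $K\,\E\|w_1-w_0\|_2$, and $\E\|w_1-w_0\|_2^2=\|u\|_2^2+\|v\|_2^2$. Apply Cauchy--Schwarz.

(b) The density $q_s$ of $w_s$ satisfies
\[
(\partial_s\log q_s)(w_s)=\sum_{k=1}^d\frac{u_kX_k+v_k(X_k^2-1)}{\sigma_k+sv_k}.
\]
The $2d$ variables $X_k$ and $X_k^2-1$ are orthogonal, with second moments $1$ and $2$ respectively. Hence this sum has second moment at most $(\|u\|_2^2+2\|v\|_2^2)/\sigma_0^2$. Since $|q_1-q_0|\le\int_0^1q_s|\partial_s\log q_s|\,ds$ pointwise,
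\[
|\ell(\bar\theta,z)-\ell(\theta,z)|\le C\int|q_1-q_0|\,dw\le C\int_0^1\E\big|(\partial_s\log q_s)(w_s)\big|\,ds.
\]
Apply Cauchy--Schwarz again.
\end{proof}

\subsection{Bounds on Parameter Differences by Telescoping}
Fix any norm or seminorm $\|\cdot\|$ on the parameters. The following notion is due to \citet{HRS16}.

\begin{definition}
Step $t$ is $\eta_t$-expansive if $\|G_t(\theta)-G_t(\theta')\|\le\eta_t\|\theta-\theta'\|$ for all $\theta,\theta'$, every dataset and every $\epsilon$.
\end{definition}

We can now prove Theorem~9 of \citet{WK}. It places no condition on the joint distribution of $S$ and $\bar z$.

\begin{theorem}
\label{thm:diff}
Suppose Assumption~\ref{as:fresh} holds and each step $t$ is $\eta_t$-expansive. Then
\begin{align}
\label{eq:diff}
\E\|\theta_T-\bar\theta_T\|\le\frac1n\sum_{t=1}^T\Big(\prod_{r=t+1}^T\eta_r\Big)\alpha_t\,\E[\Delta_t],
\end{align}
where $\Delta_t=\|\nabla F(\theta_{t-1},\bar z,\xi_{t,i})-\nabla F(\theta_{t-1},z,\xi_{t,i})\|$.
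\end{theorem}
\begin{proof}
Let $\Phi_t=\bar G_T\circ\dots\circ\bar G_{t+1}$ be the map that finishes training on $\bar S$, with $\Phi_T$ the identity. The point $\Phi_t(\theta_t)$ equals $\bar\theta_T$ at $t=0$ and $\theta_T$ at $t=T$, so
\begin{align}
\label{eq:fan}
\theta_T-\bar\theta_T=\sum_{t=1}^T\Big[\Phi_t\big(G_t(\theta_{t-1})\big)-\Phi_t\big(\bar G_t(\theta_{t-1})\big)\Big].
\end{align}
The map $\Phi_t$ is $\prod_{r>t}\eta_r$-Lipschitz. By \eqref{eq:sgd} its two arguments are at distance $\alpha_tp_{t,i}\Delta_t$, which has mean $\alpha_t\E[\Delta_t]/n$ by Assumption~\ref{as:fresh}. The triangle inequality gives \eqref{eq:diff}.
\end{proof}

The generalization bounds for both kinds of loss follow together.

\begin{corollary}
\label{cor:gen}
Let $Q_\theta=\dN(m,\diag(\sigma^2))$ with $\theta=(m,\sigma)$. Under the conditions of Lemma~\ref{lem:swap}, and of Theorem~\ref{thm:diff} for the Euclidean norm,
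\begin{align}
\label{eq:final}
|\errgen|\le\Lambda\,\E\|\theta_T-\bar\theta_T\|_2\le\frac{\Lambda}{n}\sum_{t=1}^T\Big(\prod_{r=t+1}^T\eta_r\Big)\alpha_t\,\E[\Delta_t].
\end{align}
Here $\Lambda=K$ if the loss is $K$-Lipschitz, and $\Lambda=\sqrt2\,C/\sigma_0$ if $|\loss|\le C$ and the output standard deviations are always at least $\sigma_0$.
\end{corollary}
\begin{proof}
Insert Lemma~\ref{lem:lip} into Lemma~\ref{lem:swap} and apply Theorem~\ref{thm:diff}.
\end{proof}

This completes the main argument. The asymptotic estimate of \citet[Corollary~10]{WK} also follows, in the explicit form below. Its proof is in Appendix~\ref{app:proofs}.

\begin{corollary}
\label{cor:log}
Suppose Assumption~\ref{as:fresh} holds and every $\nabla F(\cdot,z,\xi)$ is $L$-Lipschitz with norm at most $\beta$. If $\alpha_t=\frac{c}{(t+2)\log(t+2)}$ with $0<cL<1$, then
\[
\E\|\theta_T-\bar\theta_T\|\le\frac{2\beta}{nL}\big(\log_2(T+2)\big)^{cL}=O\Big(\frac{\log T}{n}\Big).
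\]
\end{corollary}

\subsection{Discussion: The Gibbs Loss vs.\ Bayes Stability}
We first check that nothing in the original bounds has been lost, and then describe what is gained.

\paragraph{The original bounds.}
Write $(u,v)=\bar\theta_T-\theta_T$. For Lipschitz losses, Lemmas~\ref{lem:swap} and~\ref{lem:lip}(a) give $\errgen\le K\,\E\|u\|_2+K\,\E\|v\|_2$, which is Lemma~7 of \citet{WK}. For bounded losses their Lemma~4 states
\begin{align}
\label{eq:old}
\errgen\le\frac{2C}{\sqrt{\sigma_0}}\sqrt{\E\|v\|_1}+\frac{C}{\sigma_0}\E\|v\|_2+\frac{C}{\sigma_0}\E\|u\|_2.
\end{align}
To recover it, put $x=\|v\|_2/\sigma_0$ and $y=\|u\|_2/\sigma_0$. By Lemma~\ref{lem:lip}(b) and $|\ell|\le C$, the difference in Lemma~\ref{lem:swap} is at most
\[
C\min\{2,\,y+2x\}\le Cy+2C\min\{1,x\}\le Cy+2C\sqrt x .
\]
Since $\E\sqrt x\le\sqrt{\E\|v\|_1/\sigma_0}$, this gives \eqref{eq:old} even without its middle term.

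Their intermediate Lemmas~3 and~6, which allow any family $Q_\theta$, are not needed here but also follow from Lemma~\ref{lem:swap}. For bounded losses the difference there is at most $2C\,\tv(Q_{\theta_T},Q_{\bar\theta_T})$. For Lipschitz losses it is at most $K(\E\|w-\bar w\|_2^p)^{1/p}$ for every $p\ge1$ and every coupling $(w,\bar w)$ of the two posteriors, and hence at most $K$ times their Wasserstein-$p$ distance.

\paragraph{What is simpler.}
The original proof of Theorem~\ref{thm:diff} is already elementary. There the saving is that the single identity \eqref{eq:fan} replaces the case distinction, the recursion and its unrolling. The larger saving is in the passage to generalization. Lemma~\ref{lem:swap} never forms mixtures of posteriors, so single-point posteriors disappear, along with the convexity arguments needed to undo the mixing. Lemma~\ref{lem:lip} computes two second moments. These replace Pinsker's inequality, the Gaussian KL formula with its case-by-case estimates, Kantorovich duality and the Gaussian Wasserstein formula.

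\paragraph{What is stronger.}
With the sum over steps held fixed, inserting \eqref{eq:diff} into \eqref{eq:old} gives a bound of order $1/\sqrt n$, whereas \eqref{eq:final} is of order $1/n$. The square root in \eqref{eq:old} comes from bounding separately two parts of the KL divergence whose first-order terms cancel. Without it, expansiveness in the $\ell_1$ norm is no longer required.

The proof of Theorem~\ref{thm:diff} also allows $\prod_{r>t}\eta_r$ to be replaced by any deterministic Lipschitz constant of $\Phi_t$, which can be much smaller. For example, let $F(\theta,z)=\frac12\theta^\top A\theta-z^\top\theta$ with $A=\diag(1,4)$, and let the learning rate alternate between $1$ and $1/4$. The Euclidean expansion rates alternate between $3$ and $3/4$, so their product grows exponentially. However, $(I-A)(I-A/4)=0$, so $\Phi_t$ is constant for $t\le T-2$ and only the last two terms of \eqref{eq:fan} survive.

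\section{Conclusion and Future Work}
We have derived the stability bounds of \citet{WK} from the Lipschitz continuity of the Gibbs loss and a telescoping sum over training steps. The derivation is self-contained and improves the bound for bounded losses.

Like the original results, ours hold in expectation and rely on worst-case expansion constants. We have not evaluated them experimentally. A natural next step is to measure the sensitivity of the maps $\Phi_t$ in Bayesian neural networks and compare it with the product of one-step rates.

\begin{thebibliography}{99}

\bibitem[Alquier et~al.(2016)]{Alquier16}
P.~Alquier, J.~Ridgway, and N.~Chopin.
On the properties of variational approximations of Gibbs posteriors.
\emph{JMLR}, 17, 2016.

\bibitem[Arbas et~al.(2023)]{AAL23}
J.~Arbas, H.~Ashtiani, and C.~Liaw.
Polynomial time and private learning of unbounded Gaussian mixture models.
arXiv:2303.04288, 2023.

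\bibitem[Banerjee et~al.(2022)]{Banerjee22}
A.~Banerjee, T.~Chen, X.~Li, and Y.~Zhou.
Stability based generalization bounds for exponential family Langevin dynamics.
In \emph{ICML}, 2022.

\bibitem[Bousquet and Elisseeff(2002)]{BE02}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{JMLR}, 2:499--526, 2002.

\bibitem[Devroye et~al.(2018)]{DMR18}
L.~Devroye, A.~Mehrabian, and T.~Reddad.
The total variation distance between high-dimensional Gaussians with the same mean.
arXiv:1810.08693, 2018.

\bibitem[Domke(2020)]{Domke20}
J.~Domke.
Provable smoothness guarantees for black-box variational inference.
In \emph{ICML}, 2020.

\bibitem[Hairer et~al.(1993)]{HNW93}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner.
\emph{Solving Ordinary Differential Equations I: Nonstiff Problems}.
Springer, second edition, 1993.

\bibitem[Hardt et~al.(2016)]{HRS16}
M.~Hardt, B.~Recht, and Y.~Singer.
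Train faster, generalize better: Stability of stochastic gradient descent.
In \emph{ICML}, 2016.

\bibitem[Jordan et~al.(1999)]{Jordan99}
M.~I. Jordan, Z.~Ghahramani, T.~S. Jaakkola, and L.~K. Saul.
An introduction to variational methods for graphical models.
\emph{Machine Learning}, 37:183--233, 1999.

\bibitem[Kozachkov et~al.(2022)]{KWS22}
L.~Kozachkov, P.~M. Wensing, and J.-J. Slotine.
Generalization in supervised learning through Riemannian contraction.
arXiv:2201.06656, 2022.

\bibitem[Li et~al.(2020)]{Li20}
J.~Li, X.~Luo, and M.~Qiao.
On generalization error bounds of noisy gradient methods for non-convex learning.
In \emph{ICLR}, 2020.

\bibitem[Rivasplata et~al.(2018)]{Rivasplata18}
O.~Rivasplata, E.~Parrado-Hern\'andez, J.~Shawe-Taylor, S.~Sun, and C.~Szepesv\'ari.
PAC-Bayes bounds for stable algorithms with instance-dependent priors.
In \emph{NeurIPS}, 2018.

\bibitem[Salman et~al.(2019)]{Salman19}
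H.~Salman, G.~Yang, J.~Li, P.~Zhang, H.~Zhang, I.~Razenshteyn, and S.~Bubeck.
Provably robust deep learning via adversarially trained smoothed classifiers.
In \emph{NeurIPS}, 2019.

\bibitem[Wei and Khardon(2025)]{WK}
Y.~Wei and R.~Khardon.
Stability-based generalization bounds for variational inference.
arXiv:2502.12353, 2025.

\bibitem[Yang and Chaudhari(2025)]{YC25}
R.~Yang and P.~Chaudhari.
The dynamics of generalization in deep learning.
arXiv:2504.16450, 2025.

\bibitem[Zhou et~al.(2018)]{ZLZ18}
Y.~Zhou, Y.~Liang, and H.~Zhang.
Understanding generalization error of SGD in nonconvex optimization.
arXiv:1802.06903, 2018.

\end{thebibliography}

\appendix

\section{Why the Theorem Needs Fresh Batches}
\label{app:shuffle}
When the data are shuffled and visited in order, each example still has the right probability of being in each batch. However, $p_{t,i}$ and $\Delta_t$ are now dependent, and \eqref{eq:diff} can fail.

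For a counterexample, take $n=T=2$, $\theta_0=0$ and $\alpha_1=\alpha_2=1$, and visit the two examples one at a time in uniformly random order. Let $z_1,z_2,\bar z$ be independent, equal to $0$ with probability $3/4$ and to $1$ otherwise. Set $F(\theta,0)=-\theta$ and $F(\theta,1)=\theta^2$. The two possible updates are $\theta\mapsto\theta+1$ and $\theta\mapsto-\theta$. Both are isometries, so $\eta_t=1$.

The event $z=\bar z$ contributes nothing to either side of \eqref{eq:diff}, so condition on $z\ne\bar z$. Then $z$ is uniform on $\{0,1\}$ and $\Delta_t=|2\theta_{t-1}+1|$. Thus $\Delta_1=1$, while $\Delta_2$ is $3$ if the first example visited is $0$, and $1$ otherwise. If $z$ is visited first, then $|\theta_2-\bar\theta_2|=1$ and $\Delta_2$ has mean $2$. If $z$ is visited second, then $|\theta_2-\bar\theta_2|=\Delta_2$, which has mean $5/2$. The two sides of \eqref{eq:diff} are therefore
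\[
\frac12\Big(1+\frac52\Big)=\frac74
\qquad\text{and}\qquad
\frac12\Big(1+\frac94\Big)=\frac{13}{8},
\]
and the left side is the larger.

The remedy is to take $z$ from the current batch. Identity \eqref{eq:fan} holds for every batch schedule. In the setting of Lemma~\ref{lem:swap}, averaging over the uniform position $i$ gives
\[
\E[p_{t,i}\Delta_t]=\frac1n\E[\widetilde\Delta_t],
\qquad
\widetilde\Delta_t=\sum_{j=1}^np_{t,j}\big\|\nabla F(\theta_{t-1},\bar z,\xi_{t,j})-\nabla F(\theta_{t-1},z_j,\xi_{t,j})\big\|.
\]
In that setting, \eqref{eq:diff} and \eqref{eq:final} therefore hold with $\widetilde\Delta_t$ in place of $\Delta_t$ for every data-independent schedule, including shuffling.

\section{Omitted Proofs}
\label{app:proofs}
\begin{proof}[Proof of Corollary~\ref{cor:log}]
By \eqref{eq:sgd} we may take $\eta_t=1+\alpha_tL$, and $\Delta_t\le2\beta$. The products $\Gamma_t=\prod_{r=t+1}^T\eta_r$ satisfy $\Gamma_{t-1}-\Gamma_t=L\alpha_t\Gamma_t$. Hence the right side of \eqref{eq:diff} is at most
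\[
\frac{2\beta}{n}\sum_{t=1}^T\alpha_t\Gamma_t=\frac{2\beta}{nL}(\Gamma_0-1).
\]
Finally,
\[
\log\Gamma_0\le L\sum_{t=1}^T\alpha_t\le cL\int_2^{T+2}\frac{dx}{x\log x}=cL\,\log\big(\log_2(T+2)\big).\qedhere
\]
\end{proof}

\end{document}
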